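# Exponential Windup in Kulhavý–Kárný Directional Forgetting: Exact Rate and the Role of Normalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the directional forgetting algorithm of Kulhavý and Kárný, a classical remedy for estimator windup, can itself wind up and diverge. For two or more parameters and data of Euclidean length between $\ell>0$ and $u>\ell$, the worst-case exponential growth rate of the covariance matrix is determined exactly. The rate is positive for every forgetting factor in $(0,1)$, and it is attained from every initial covariance by data in an arbitrarily narrow cone. On those data, the noise-free estimation error is unbounded for almost every initial estimate, and its upper growth rate is exactly half that of the covariance. Next, normalising the data is shown to rule out windup if and only if the norm used is induced by an inner product. A closed-form example illustrates the divergence.

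## 1 Introduction

Recursive least squares (RLS) must discount old data in order to follow changing parameters. Exponential forgetting (EF) discounts all directions by the same factor $\mu$. Without persistent excitation (PE), its covariance matrix can then grow like $\mu^{-t}$. This growth is called estimator windup.

Directional forgetting (DF) was introduced by Kulhavý and Kárný [2, 3] to avoid windup by discounting only the information that the current observation renews. Bittanti, Bolzern and Campi [4] proved that this algorithm has a bounded covariance and a stable error when the data are bounded and persistently exciting (see also [1, Lemma 5 and Theorem 2]). The weakness usually attributed to it is the opposite of windup: its information matrix may grow without bound [1, 10].

Later guarantees without PE concern other recursions. Cao and Schwartz [5] designed a different DF algorithm, for which Lai and Bernstein [6] gave explicit bounds when small data are discarded. Shin and Lee [1] obtained two-sided bounds by adding a constant term to EF. The general stability theories in [7, 8] take covariance bounds as a hypothesis.

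In the comparison of Shin and Lee [1, Table 1], the Kulhavý–Kárný algorithm is labelled DF$^1$. It is the only algorithm whose boundedness and stability entries without PE are both blank. This raises a question that appears not to have been settled: does the original DF algorithm actually prevent windup? Data tending to zero cause trivial windup even with one parameter, so the question concerns data satisfying $0<\ell\le|\phi(t)|\le u$.

This paper answers the question in the negative whenever $\ell<u$ and there are at least two parameters. The worst-case growth rate of the covariance is an explicit number $\Lambda>0$ that depends only on $\mu$ and $u/\ell$, and

$$\Lambda\sim(1-\mu)\left(\frac{u-\ell}{u+\ell}\right)^2\qquad(\mu\to1).$$

The worst-case upper growth rate of the noise-free estimation error is $\Lambda/2$. In this respect DF$^1$ is worse than EF, whose noise-free error is always bounded.

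The analysis then turns to normalised data. Normalisation in an inner-product norm gives two-sided bounds and uniform stability without PE. For every other norm and every initial covariance, some normalised data cause exponential growth along a sequence of times. Freedom from windup therefore characterises ellipsoids among all unit balls.

Section 2 collects identities and lemmas. Section 3 treats bounded data, and Section 4 treats normalised data. Section 5 works out an example, and Section 6 concludes.

## 2 Preliminaries

Let $y(t)=\phi^T(t)\theta$, where $\theta\in\mathbb R^n$ is constant, $n\ge2$ and $\phi(t)\ne0$. Fix $\mu\in(0,1)$ and $R(0)>0$. With information matrix $R(t)$ and covariance matrix $P(t)=R^{-1}(t)$, DF$^1$ is

$$\hat\theta(t)=\hat\theta(t-1)+\frac{P(t-1)\phi(t)}{1+r(t)}\big[y(t)-\phi^T(t)\hat\theta(t-1)\big],\tag{1}$$

$$R(t)=R(t-1)+\beta(t)\phi(t)\phi^T(t),\tag{2}$$

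where

$$r(t)=\phi^T(t)P(t-1)\phi(t),\qquad \beta(t)=\mu-\frac{1-\mu}{r(t)}.$$

Put $q=(1-\mu)/\mu$, so that $\beta$ has the sign of $r-q$. Write $\tilde\theta=\hat\theta-\theta$ and $V=\tilde\theta^TR\tilde\theta$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. In a single step, a superscript $+$ marks updated quantities, and $z=\phi^T\tilde\theta$.

Eqn. (2) involves neither $\theta$ nor $\hat\theta$. Data selected as a function of $R(t)$ thus form a fixed sequence, which is the same for all initial errors.

**Definition 1 (PE).** The data are persistently exciting if, for some $s\ge1$ and $\gamma>0$, $\sum_{k=t+1}^{t+s}\phi(k)\phi^T(k)\ge\gamma I$ for all $t\ge0$.

**Definition 2 (Reachable closure).** Given $R(0)$ and a set of allowed data, $\mathcal R$ is the closure, within the positive definite matrices, of the set of information matrices reachable in finitely many steps.

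By continuity, every allowed step maps $\mathcal R$ into itself. Every open set that meets $\mathcal R$ can be entered in finitely many steps.

**Lemma 1.** *Each step preserves positive definiteness and satisfies*

$$\det R^+=\mu(1+r)\det R,\qquad P^+=P-\frac{\beta P\phi\phi^TP}{\mu(1+r)},\tag{3}$$

$$R^+\tilde\theta^+=R\tilde\theta-\frac{1-\mu}{r}\,\phi z,\qquad V^+\le V-\frac{z^2}{1+r}.\tag{4}$$

*If $\phi$ is repeated indefinitely, the information matrix converges to $R_\infty=R+(1/q-1/r)\phi\phi^T>0$, and $\phi^TR_\infty^{-1}\phi=q$.*

**Proof.** Since $1+\beta r=\mu(1+r)>0$, positive definiteness and Eqn. (3) follow from the rank-one update formulas. Expansion gives $R^+\tilde\theta^+=R\tilde\theta-(1-\beta)\phi z/(1+r)$, and $1-\beta=(1-\mu)(1+r)/r$. Taking the inner product with $\tilde\theta^+$ yields

$$V^+=V-\frac{z^2}{1+r}-\frac{(1-\mu)z^2}{r(1+r)}.$$

Finally, $1/(\phi^TP^+\phi)=1/r+\beta=\mu/r+\mu$. Under repetition this recursion converges to $1/q$, so the coefficients $\beta$ sum to $1/q-1/r$. The limit is positive definite because $1+(1/q-1/r)r=r/q>0$. ∎

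**Lemma 2 (Reduction to a plane).** *Let $U\in\mathbb R^{n\times2}$ have rank two, and let $\phi(t)=U\psi(t)$. Then $U^TP(t)U$ and $U^T\tilde\theta(t)$ are the covariance and error of two-parameter DF$^1$ with data $\psi(t)$.*

**Proof.** We have $r=\psi^TU^TPU\psi$. The claim follows by applying $U^T$ to Eqn. (1) and $U^T(\cdot)U$ to the covariance update in Eqn. (3). ∎

Lower bounds on growth rates can therefore be proved in a plane, in any basis. For $n=2$, write

$$R=A\begin{bmatrix}1&m\\ m&m^2\end{bmatrix}+\begin{bmatrix}0&0\\0&b\end{bmatrix},\qquad\phi=\begin{bmatrix}g\\h\end{bmatrix}.$$

Here $A,b>0$ and $\|P\|\ge P_{22}=1/b$. Eqns. (2) and (3) become

$$\begin{aligned}r&=\frac{g^2}{A}+\frac{(h-mg)^2}{b},&\qquad A^+&=A+\beta g^2,\\ m^+&=m+\frac{\beta g(h-mg)}{A^+},& A^+b^+&=\mu(1+r)Ab.\end{aligned}\tag{5}$$

The next lemma converts windup into divergence of the error.

**Lemma 3.** *Let $n=2$. Suppose that the data are bounded, $\inf_t r(t)>0$ and $A(t)\to\infty$. Suppose also that, along times $t_k\to\infty$, $r(t_k)$ is bounded, $|g(t_k)|$ is bounded away from zero, and $b(t_k)\le e^{-\chi t_k+o(t_k)}$ with $\chi>0$. Then*

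$$\limsup_{t\to\infty}\frac1t\log|\tilde\theta(t)|\ge\frac\chi2$$

*for every $\tilde\theta(0)$ outside a proper subspace.*

**Proof.** Put $\xi=\tilde\theta_1+m\tilde\theta_2$, $\eta=\sqrt b\,\tilde\theta_2$ and $d=(h-mg)/\sqrt b$. Then $z=g\xi+d\eta$, $d^2=r-g^2/A$ and $(P\phi)_2=d/\sqrt b$. Eqns. (1), (4) and (5) give

$$A^+\xi^+=A\xi-\frac{1-\mu}{r}\,g(g\xi+d\eta),$$

$$\eta^+=\sqrt{\frac{\mu A}{(1+r)A^+}}\left[\Big(1+\frac{g^2}{A}\Big)\eta-dg\xi\right].$$

The quantities $g$, $\beta$, $1/r$, $d/r$ and $d/\sqrt{1+r}$ are bounded. Hence

$$\begin{aligned}\xi^+&=\xi+O(1/A)(|\xi|+|\eta|),\\ \eta^+&=\sqrt{\frac{\mu}{1+r}}\,(\eta-dg\xi)+O(1/A)(|\xi|+|\eta|).\end{aligned}\tag{6}$$

Let $G=\sup_t|g(t)|$ and $M=G/(1-\sqrt\mu)$. Since $\sqrt\mu(M+G)<M$, the cone $|\eta|\le M|\xi|$ is invariant from some time $t_0$ onwards. Each error transition matrix has determinant $1/(1+r)\ne0$, so some initial error produces $(\xi,\eta)=(1,0)$ at $t_0$. For this solution $\xi(t)/\xi(t-1)\to1$, and thus $|\xi(t)|=e^{o(t)}$.

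At the times $t_k$, the coefficient $|dg|/\sqrt{1+r}$ is eventually bounded away from zero. Eqn. (6) then gives

$$|\eta(t_k)|+|\eta(t_k-1)|\ge c\,|\xi(t_k-1)|$$

for some $c>0$. Eqn. (5) gives $b(t_k-1)\le2b(t_k)/\mu$ for large $k$. Since $\tilde\theta_2=\eta/\sqrt b$, this solution has upper growth rate at least $\chi/2$. The initial errors with a smaller rate form a subspace, which is therefore proper. ∎

## 3 Analysis of Directional Forgetting with Bounded Data

Throughout this section,

$$0<\ell\le|\phi(t)|\le u,\qquad \kappa=u^2/\ell^2>1.\tag{7}$$

### 3.1 Information Matrix Boundedness

By Eqn. (3), one step increases $\log\det P$ by

$$f(\beta)=-\log[\mu(1+r)]=\log\frac{\mu-\beta}{\mu(1-\beta)},\qquad\beta<\mu.$$

The derivative $f'(\beta)=-(1-\mu)/[(\mu-\beta)(1-\beta)]$ decreases from $0$ to $-\infty$. For $\lambda>0$, the maximum

$$J(\lambda)=\max_{\beta<\mu}\,[f(\beta)+\lambda\beta]$$

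is therefore attained at the unique $\beta_\lambda<\mu$ with $(\mu-\beta_\lambda)(1-\beta_\lambda)=(1-\mu)/\lambda$.

**Lemma 4 (The windup exponent).** *We have $J(q)=0$, and there is a unique $\lambda_*\in(q/\kappa,q)$ with $J(\lambda_*)=J(\kappa\lambda_*)$. The common value*

$$\Lambda=\Lambda(\mu,\kappa)=J(\lambda_*)\tag{8}$$

*is the maximum of $J$ on $[\lambda_*,\kappa\lambda_*]$. Moreover, $0<\Lambda<\log(1/\mu)$, and*

$$\lim_{\kappa\to\infty}\Lambda=\log\frac1\mu,\qquad\lim_{\mu\to1}\frac{\Lambda}{1-\mu}=\left(\frac{u-\ell}{u+\ell}\right)^2.$$

**Proof.** The derivative $J'(\lambda)=\beta_\lambda$ is strictly increasing and vanishes at $q$, where $J(q)=f(0)=0$. Thus $J(\kappa\lambda)-J(\lambda)$ increases strictly from a negative to a positive value on $[q/\kappa,q]$. This gives $\lambda_*$ and $\Lambda>0$. The maximum property follows from convexity.

Since $\beta_{\lambda_*}<0$ and $f<\log(1/\mu)$, we have $\Lambda<\log(1/\mu)$. As $J(\lambda)\to\infty$ for $\lambda\to\infty$, the product $\kappa\lambda_*$ stays bounded when $\kappa\to\infty$. Hence $\lambda_*\to0$ and $\Lambda\to\sup f=\log(1/\mu)$.

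As $\mu\to1$, $\beta_{qw}\to1-w^{-1/2}$ locally uniformly in $w>0$. Integration gives $J(qw)/q\to(\sqrt w-1)^2$. The limiting values at $w$ and $\kappa w$ agree only for $\sqrt w=2/(1+\sqrt\kappa)$, which gives the last limit. ∎

For $Q>0$, define $S_Q(R)=\operatorname{tr}(QR)-\log\det R$. This potential is standard in the analysis of quasi-Newton updates [11] and LogDet projections [12]. For DF$^1$ it satisfies

$$S_Q(R^+)-S_Q(R)=f(\beta)+\beta\,\phi^TQ\phi\le J(\phi^TQ\phi).\tag{9}$$

**Theorem 1 (Upper bound on windup).** *For all data satisfying Eqn. (7), $\|P(t)\|\le Ce^{\Lambda t}$, where $C$ depends only on $\mu$, $\ell$, $u$ and $R(0)$.*

**Proof.** Let $\nu=\lambda_*/\ell^2$ and $S=S_{\nu I}$. Since $\nu|\phi|^2\in[\lambda_*,\kappa\lambda_*]$, Eqn. (9) gives $S(R(t))\le S(R(0))+\Lambda t$. Each eigenvalue $\rho$ of $R$ contributes $\nu\rho-\log\rho\ge1+\log\nu$ to $S$. Hence

$$\log\|P(t)\|\le S(R(t))-(n-1)(1+\log\nu).\qquad∎$$

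Attaining this rate from an arbitrary $R(0)$ requires a controllability property. Its proof is a nearest-point argument of the kind used for invariant sets of differential equations.

**Lemma 5.** *Let the allowed data form a nonempty, open, connected set $\mathcal O\subset\mathbb R^n\setminus\{0\}$. For every $R(0)>0$, $\mathcal R$ contains*

$$\mathcal U=\{R>0:\ \phi^TR^{-1}\phi=q\text{ for some }\phi\in\mathcal O\}.$$

**Proof.** The set $\mathcal U$ is open, since $\phi$ can be rescaled slightly within $\mathcal O$. It is connected, being the image of $\mathcal O\times\{R>0\}$ under $(\phi,R)\mapsto(\phi^TR^{-1}\phi/q)R$. By Lemma 1 it meets $\mathcal R$.

Suppose that $\mathcal U\not\subset\mathcal R$. Then $\mathcal R$ has a boundary point in $\mathcal U$. Choose a symmetric $Z\notin\mathcal R$ so close to this point that $Z$ has a Frobenius-nearest point $R\in\mathcal R$ lying in $\mathcal U$.

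The directions of those $\phi\in\mathcal O$ with $\phi^TR^{-1}\phi=q$ form a nonempty open set. One such $\phi$ therefore satisfies $\phi^T(Z-R)\phi\ne0$. For $c$ near $1$, the datum $c\phi\in\mathcal O$ sends $R$ to $R+\mu(c^2-1)\phi\phi^T\in\mathcal R$. For a suitable sign of $c-1$ this point is closer to $Z$, a contradiction. ∎

**Theorem 2 (Exact windup rate).** *For every $R(0)>0$, unit vector $v$ and $\epsilon>0$, there are data satisfying Eqn. (7), all within an angle $\epsilon$ of $v$, such that*

$$\lim_{t\to\infty}\frac1t\log\|P(t)\|=\Lambda.$$

**Proof.** By Theorem 1 and Lemma 2, it suffices to prove the lower bound for $n=2$, $v=[1,0]^T$ and $\epsilon\le1$. We use data

$$\phi=\frac{L}{\sqrt{1+\alpha^2}}\begin{bmatrix}1\\ \alpha\end{bmatrix},\qquad \ell\le L\le u,\quad|\alpha|<\epsilon.\tag{10}$$

Let $\beta_-=\beta_{\lambda_*}<0$ and $\beta_+=\beta_{\kappa\lambda_*}>0$, and let $r_-<q<r_+$ be the corresponding values of $r$. Put

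$$B=u^2\max\{\beta_+,-\beta_-\},\qquad C_1=\frac{\sqrt{2r_+}}{\ell},\qquad A_0=2B+1+\frac{u^2}{r_-}.$$

Call a state *good* if $A\ge A_0-B$, $|m|\le\epsilon/2$, $b\le1$ and $C_1\sqrt b<\epsilon/2$. In a good state, for any $L\in[\ell,u]$, Eqn. (5) gives $r<r_-$ at $\alpha=m$ and $r\ge r_+$ at $\alpha=m+C_1\sqrt b$. Every $r\in[r_-,r_+]$ is thus produced by a datum of the form (10) with $|\alpha-m|\le C_1\sqrt b$.

First suppose that $R(0)$ lies in the open set

$$\mathcal W=\{A_0<A<A_0+1,\ |m|<\epsilon/4,\ 0<b<b_0\},$$

where $b_0$ is small. At step $t$, select the datum so that

$$(L,r)=\begin{cases}(u,r_+),&A(t-1)<A_0+\sqrt t,\\(\ell,r_-),&\text{otherwise.}\end{cases}$$

We show by induction that all states are good. If they are good up to time $t-1$, the selection rule gives

$$A_0-B\le A(t)\le A_0+\sqrt t+B+1.$$

Both choices give equality in Eqn. (9) with $Q=\nu I$, so $S$ increases by exactly $\Lambda$ per step. Therefore

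$$A(t)b(t)=A(0)b(0)\exp\{-\Lambda t+\nu[\operatorname{tr}R(t)-\operatorname{tr}R(0)]\}.$$

Using $\operatorname{tr}R(t)\le\operatorname{tr}R(t-1)+B\le2A(t-1)+1+B$, we obtain

$$b(t)\le C_2b_0\,e^{-\Lambda t+2\nu\sqrt t},\tag{11}$$

where $C_2$ is independent of $t$ and $b_0$. Since $A(t)\ge B$, Eqn. (5) gives $|m(t)-m(t-1)|\le C_1\sqrt{b(t-1)}$. By Eqn. (11), these increments sum to $O(\sqrt{b_0})$, uniformly in $t$. A sufficiently small $b_0$ closes the induction, and Eqn. (11) gives the required rate.

For an arbitrary $R(0)$, apply Lemma 5 to the interior of the set in Eqn. (10). Since $r_-<q<r_+$, we have $\mathcal W\subset\mathcal U\subset\mathcal R$. Hence $\mathcal W$ can be entered in finitely many steps, and these steps do not affect the rate. ∎

**Corollary 1.** *Let $R(0)>0$ and $\phi_0\ne0$. Every neighbourhood of $\phi_0$ contains data for which $\|P(t)\|$ grows exponentially. There are also data with $\phi(t)\to\phi_0$ for which $P(t)$ is unbounded.*

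**Proof.** Every neighbourhood of $\phi_0$ contains a sector of the kind used in Theorem 2. For the second claim, apply the first repeatedly from the current state, using data within $1/k$ of $\phi_0$ at stage $k$ until $\|P\|\ge k$. ∎

**Remark 1.** The rate in Theorem 2 does not depend on $\epsilon$, yet there is no windup at $\epsilon=0$. In that case $R(t)-R(0)$ is a multiple of $vv^T$, so $P(t)$ is an affine function of $v^TP(t)v$, which is at most $1/(\mu\ell^2)$ for $t\ge1$. Thus DF$^1$ protects directions that receive exactly no excitation, but an exponentially decaying excitation can defeat this protection.

### 3.2 Stability Characteristics

**Theorem 3 (Exact divergence rate).** *For all data satisfying Eqn. (7), $|\tilde\theta(t)|\le C'e^{\Lambda t/2}|\tilde\theta(0)|$, with $C'$ independent of the data. For the data constructed in Theorem 2,*

$$\limsup_{t\to\infty}\frac1t\log|\tilde\theta(t)|=\frac\Lambda2$$

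*for every $\tilde\theta(0)$ outside a proper subspace. In particular, the equilibrium $\tilde\theta\equiv0$ is unstable.*

**Proof.** Eqn. (4) gives $|\tilde\theta(t)|^2\le\|P(t)\|V(0)$, so the upper bound follows from Theorem 1.

For the lower bound, we check the hypotheses of Lemma 3. After $\mathcal W$ is entered, $r\in\{r_-,r_+\}$, $|g|\ge\ell/\sqrt2$, and Eqn. (11) holds. Below the level $A_0+\sqrt t$, each step raises $A$ by at least $\beta_+\ell^2/2$. Every other step leaves $A\ge A_0+\sqrt t-B$. Hence $A(t)\to\infty$, and Lemma 3 applies with $\chi=\Lambda$. The conclusion lifts to $\mathbb R^n$ by Lemma 2, since $U^T$ is onto. ∎

**Remark 2.** EF cannot diverge in this way. Its error is $\mu^tP(t)R(0)\tilde\theta(0)$ [9, Eqn. (14)], and its information matrix satisfies $R(t)\ge\mu^tR(0)$. Hence $|R^{1/2}(0)\tilde\theta(t)|\le|R^{1/2}(0)\tilde\theta(0)|$ for all data.

## 4 Normalised DF Algorithm

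The construction in Section 3 relies on variation in the length of the data. This suggests dividing $y(t)$ and $\phi(t)$ by a norm of $\phi(t)$, which preserves the regression model. Accordingly, this section assumes that

$$\|\phi(t)\|_*=1\quad\text{for all }t,\tag{12}$$

where $\|\cdot\|_*$ is any fixed norm on $\mathbb R^n$.

### 4.1 Information Matrix Boundedness

**Theorem 4 (Inner-product norms).** *Suppose that $\|\phi\|_*^2=\phi^TQ\phi$ with $Q>0$. There are $c_1,c_2>0$, depending only on $\mu$, $Q$ and $R(0)$, such that $c_1I\le R(t)\le c_2I$ for all $t$ and all data satisfying Eqn. (12).*

**Proof.** By Eqn. (9) and $J(q)=0$, the potential $S_{qQ}$ does not increase. Its sublevel sets are compact subsets of the positive definite matrices. ∎

This is the familiar monotonicity of LogDet projections onto consistent constraints [12]. The substance of this section is the converse.

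If the norm is not induced by an inner product, the parallelogram law fails in some plane [13]. By Lemma 2 we work in that plane, whose unit circle $\Gamma$ is not an ellipse. The group $\mathcal G$ of linear maps preserving $\Gamma$ is compact, so it preserves an inner product. An infinite closed subgroup of $O(2)$ contains all rotations, which would make $\Gamma$ an ellipse. Hence **$\mathcal G$ is finite**.

The first step shows that cycling the data around a closed loop accumulates information. The idea is that of the Carathéodory–Chow accessibility theorems, but no smoothness of $\Gamma$ is needed here.

**Lemma 6.** *Let the allowed data be $\Gamma$, and let $\psi_1,\psi_2\in\Gamma$ be linearly independent. For every $R(0)>0$, $\mathcal R$ contains a sequence of matrices*

$$p\,(\psi_1+\psi_2)(\psi_1+\psi_2)^T+O(1),\qquad p\to\infty.$$

**Proof.** Let $[\cdot,\cdot]$ denote the determinant of two vectors. Parametrise $\Gamma$ anticlockwise as $\varphi(\tau)$, where $\tau$ is twice the swept area. Then $\varphi$ is Lipschitz, $[\varphi,d\varphi/d\tau]=1$ almost everywhere, and $\varphi(\tau+\tau_0)=-\varphi(\tau)$, where $\tau_0$ is the half-period. Integration gives, uniformly in $\tau$,

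$$[\varphi(\tau),\varphi(\tau+\varepsilon)]=\varepsilon+O(\varepsilon^2).\tag{13}$$

For $0<\sigma<\tau_0$, put $\phi_1=\varphi(\tau)$, $\phi_2=\varphi(\tau+\sigma)$ and $\Delta(\tau,\sigma)=[\phi_1,\phi_2]>0$.

*Step 1: a fixed pair.* Write $R\in\mathcal R$ as

$$R=x_1\phi_1\phi_1^T+x_2\phi_2\phi_2^T+p(\phi_1\phi_2^T+\phi_2\phi_1^T).$$

By Lemma 1, repeating $\phi_1$ replaces $x_1$, in the limit, by $1/q+p^2/x_2$. Repeating $\phi_2$ acts symmetrically, and neither operation changes $p$. The continued-fraction iteration $x\mapsto1/q+p^2/x$ converges from every $x>0$ to

$$H(p)=\frac1{2q}+\sqrt{\frac1{4q^2}+p^2}>|p|.$$

Thus $\mathcal R$ contains the matrix with the same $p$ and with $x_1=x_2=H(p)$. Denote it by $R[\tau,\sigma,Y]$, where $Y=p\Delta$.

*Step 2: a moving pair.* Start from $R[\tau,\sigma,Y]\in\mathcal R$, and apply Step 1 to a pair $\phi_1',\phi_2'$ whose parameters $(\tau',\sigma')$ are within $\varepsilon$ of $(\tau,\sigma)$. By Cramer's rule, the new off-diagonal coefficient satisfies

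$$\begin{aligned}\Delta'^2p'={}&p\Delta\Delta'+2p\,[\phi_2,\phi_2'][\phi_1',\phi_1]\\&+H(p)\big([\phi_1,\phi_2'][\phi_1',\phi_1]+[\phi_2,\phi_2'][\phi_1',\phi_2]\big).\end{aligned}$$

Eqn. (13) then yields

$$Y'=Y+H(Y/\Delta)(\sigma'-\sigma)+O(\varepsilon^2),$$

uniformly on compact sets of $(\tau,\sigma,Y)$. This is an Euler scheme for

$$dY=H\big(Y/\Delta(\tau,\sigma)\big)\,d\sigma.\tag{14}$$

Along any finite polygonal path in $\mathbb R\times(0,\tau_0)$, the coefficient is continuous and globally Lipschitz in $Y$. Solutions therefore exist along the whole path, and the scheme converges to them. Since $\mathcal R$ is closed, $R[\tau,\sigma,Y]$ remains in $\mathcal R$ when $Y$ follows Eqn. (14). Each path acts on $Y$ as an increasing homeomorphism of $\mathbb R$.

*Step 3: a loop that increases $Y$.* Suppose that $\Delta$ were independent of $\tau$. Every shift of $\tau$ would then preserve all determinants $[\varphi(\tau_1),\varphi(\tau_2)]$. By Cramer's rule it would be induced by a linear map, contradicting the finiteness of $\mathcal G$.

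Hence there are $\tau_a,\tau_b$ and an interval $[\sigma_0,\sigma_1]$ on which $\Delta(\tau_a,\sigma)<\Delta(\tau_b,\sigma)$. Let $F_a$ and $F_b$ be the solution maps of Eqn. (14) from $\sigma_0$ to $\sigma_1$ at $\tau_a$ and $\tau_b$. The coefficient at $\tau_a$ is at least that at $\tau_b$, and strictly larger unless $Y=0$. Solutions are strictly increasing, so they vanish at most once. Comparison gives $F_a(Y)>F_b(Y)$ for all $Y$.

Changing $\tau$ at fixed $\sigma$ leaves $Y$ unchanged. A circuit of the rectangle thus applies $F_b^{-1}\circ F_a$, a continuous map that strictly increases every $Y$. Its iterates tend to $+\infty$. Following a fixed path to the pair $\{\psi_1,\psi_2\}$ then gives $p\to\infty$ for that pair. The claim follows because $H(p)-p$ is bounded for $p\ge0$. ∎

**Theorem 5 (All other norms).** *Suppose that $\|\cdot\|_*$ is not induced by an inner product. For every $R(0)>0$, there are data satisfying Eqn. (12) such that*

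$$\limsup_{t\to\infty}\frac1t\log\|P(t)\|>0.$$

**Proof.** The data will alternately charge $A$ at a linear rate and discharge it while $b$ decays geometrically.

*Step 1: coordinates.* We use the classical chord-midpoint characterisation of ellipses, due to Bertrand and Brunn. Consider the chords of $\Gamma$ that have a given direction and meet the interior of the unit ball. If their midpoints lie on a line through the origin, $\mathcal G$ contains an oblique reflection reversing that direction. Since $\mathcal G$ is finite, this fails for some direction. Take that direction as the first axis.

By central symmetry, two chords at positive heights have midpoints on different rays. Place the second axis between these rays, so that one midpoint has $g>0$ and the other has $g<0$. Define two pairs $(\psi,\psi')$ in $\Gamma$:

- For the *positive pair*, $\psi$ is the left end of the first chord, and $\psi'$ is slightly above its right end.
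- For the *negative pair*, $\psi$ is the right end of the second chord, and $\psi'$ is slightly above its left end.

With $\zeta=g/h$, both pairs satisfy $h'>h>0$ and $\zeta'^2>\zeta^2$. The difference $\zeta'-\zeta$ is positive for the first pair and negative for the second.

Apply Lemma 6 with $\psi_1$ and $-\psi_2$ the ends of the first chord. It gives matrices in $\mathcal R$ with $A\to\infty$ and with $R_{12}$ and $R_{22}$ bounded. Put $G=\max_\Gamma|g|$ and $\bar h=\max_\Gamma h$. Fix $\bar b$ strictly larger than both $\bar h^2/q$ and this bound on $R_{22}$.

*Step 2: charging.* For a fixed datum with $h\ne0$, Eqn. (5) gives

$$\frac1r=\frac{b}{g^2b/A+(h-mg)^2},\qquad b^+=\mu\,\frac{b+g^2b/A+(h-mg)^2}{1+\beta g^2/A}.$$

Thus $\beta$ and the update of $(1/A,m,b)$ extend continuously to the invariant set $1/A=m=0$, $b\ge0$. On that set,

$$b^+=\mu(b+h^2),\qquad\beta=(b^+-b)/h^2.$$

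This recursion maps $[0,\bar b]$ into $[0,\bar b)$. The increments of $A$ and $R_{12}$ are $(b^+-b)\zeta^2$ and $(b^+-b)\zeta$.

When the two members of a pair alternate, $b$ converges geometrically to a two-cycle. On this cycle, $\psi'$ raises $b$ and $\psi$ lowers it by $\omega=\mu(h'^2-h^2)/(1+\mu)>0$. A block of $N$ repetitions of the pair therefore has limiting increments

$$N\omega(\zeta'^2-\zeta^2)+O(1)\ \text{ in }A,\qquad N\omega(\zeta'-\zeta)+O(1)\ \text{ in }R_{12},$$

uniformly for $b\in[0,\bar b]$.

Fix $N$ large. Call a state *admissible* if $A\ge A_1$, $|m|\le m_1$ and $b\le\bar b$. By continuity and compactness, the constants $A_1,m_1,B_1>0$ can be chosen so that, from every admissible state, each block

- raises $A$ by at least $1$;
- changes $R_{12}$ by an amount in $\pm[1,B_1]$, with the sign of its pair;
- keeps $1/r\le B_1$ throughout and ends with $b\le\bar b$.

Decreasing $m_1$ and then increasing $A_1$, we also arrange that $m_1G\le\bar h/2$ and $B_1/A_1\le m_1$. By Step 1, an admissible state can be reached in finitely many steps.

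Apply the positive block when $R_{12}\le0$ and the negative block otherwise. A block replaces $|R_{12}|$ by at most $\max\{|R_{12}|-1,B_1\}$, so admissibility is preserved. After sufficiently many blocks, $|R_{12}|\le B_1$ and $A=A_*\ge t/(4N)$, where $t$ is the total elapsed time. The value $A_*$ can be made as large as desired.

*Step 3: discharging.* Fix $0<r_0<\min\{q,\bar h^2/(4\bar b)\}$, and let $\beta_0<0$ correspond to $r_0$. Consider an admissible state with $G^2/A<r_0$. The point of $\Gamma$ in the direction $[1,m]^T$ gives $r<r_0$, and a highest point of $\Gamma$ gives $r>r_0$. Some point of $\Gamma$ therefore gives $r=r_0$.

Use such points for $k=\lfloor A_*/(2|\beta_0|G^2)\rfloor$ steps. Then $A\ge A_*/2$ throughout. For large $A_*$, Eqn. (5) gives

$$b^+\le\vartheta b,\qquad|m^+-m|\le\frac{2|\beta_0|G\sqrt{r_0b}}{A_*},$$

with a fixed $\vartheta\in(\mu(1+r_0),1)$. Hence $m=O(1/A_*)$ throughout, the states remain admissible, and all $k$ steps are possible.

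At the end, $b\le\bar b\,\vartheta^k$, while the total elapsed time is at most $4NA_*+k=O(k)$. Alternate Steps 2 and 3 with $A_*\to\infty$. At the ends $t_j$ of the discharges, $b(t_j)\le\bar b\,e^{-\chi t_j}$ for a fixed $\chi>0$, which proves the theorem. ∎

### 4.2 Stability Characteristics

**Theorem 6.** *Assume Eqn. (12), and let $R(0)>0$.*

*(i) If the norm is induced by an inner product, the equilibrium $\tilde\theta\equiv0$ is uniformly stable for all data, and exponentially stable under PE.*

*(ii) Otherwise, the data constructed in Theorem 5 give $\limsup_{t\to\infty}t^{-1}\log|\tilde\theta(t)|>0$ for every $\tilde\theta(0)$ outside a proper subspace.*

**Proof.** (i) Theorem 4 and Eqn. (4) give $|\tilde\theta(t)|^2\le(c_2/c_1)|\tilde\theta(t_0)|^2$ for all $t\ge t_0$.

Under PE the usual window argument applies. Since $P$ and $\phi$ are bounded, $r$ is bounded and $|\tilde\theta(k)-\tilde\theta(k-1)|=O(|z(k)|)$. Hence there are constants $C_3,C_4$, independent of $t$, with

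$$\gamma|\tilde\theta(t)|^2\le\sum_{k=t+1}^{t+s}\big(\phi^T(k)\tilde\theta(t)\big)^2\le C_3\sum_{k=t+1}^{t+s}z^2(k)\le C_4\,[V(t)-V(t+s)].$$

Thus $V(t+s)\le[1-\gamma/(c_2C_4)]V(t)$.

(ii) In the construction of Theorem 5, $r$ is bounded away from zero. From the start of one discharge to the start of the next, $A\ge A_*/2-O(1)$, so $A(t)\to\infty$. At the times $t_j$ we have $r=r_0$, $m\to0$ and $|h-mg|\le\sqrt{r_0b}\to0$. Hence $h(t_j)\to0$. Since $\phi(t_j)\in\Gamma$, $|g(t_j)|$ is eventually bounded away from zero. Lemmas 2 and 3 complete the proof. ∎

**Remark 3.** Scaling the data by their largest absolute entry, or by the sum of their absolute entries, falls under Theorem 5. The scaling $\phi/\sqrt{1+|\phi|^2}$ has an open range, so it falls under Corollary 1. None of these rules out windup.

Table 1 collects the results. LB and LUB mean lower-bounded and lower- and upper-bounded. The negative entries refer to worst-case data.

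**Table 1.** Properties of DF$^1$ without PE, for $n\ge2$.

| Data | Boundedness of $R(t)$ | Stability characteristics |
|---|---|---|
| Length in $[\ell,u]$, $0<\ell<u$ | Not LB, exact rate $\Lambda$ (Thms 1, 2) | Unstable, exact upper rate $\Lambda/2$ (Thm 3) |
| Unit vectors of an inner-product norm | LUB (Thm 4) | Uniformly stable (Thm 6) |
| Unit vectors of any other norm | Not LB, positive upper rate (Thm 5) | Unstable, positive upper rate (Thm 6) |

## 5 Numerical Example

Divergence already occurs for a periodic signal combined with a decaying transient. The following case can be checked by hand from Eqns. (1), (4) and (5).

### 5.1 Setup

Let $n=2$, $\mu=1/2$, $\rho=\sqrt{25/32}$ and $m_0=1/[100(1-\rho)]$. Start from $(A,m,b)=(47/2,\,m_0,\,94/105)$. For $k\ge0$, apply

$$\phi(2k+1)=\begin{bmatrix}3\\ \rho^k(1+3m_0)\end{bmatrix},\qquad\phi(2k+2)=\begin{bmatrix}1\\ \rho^k(0.49+m_0)\end{bmatrix}.$$

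These data satisfy $1\le|\phi(t)|\le3.3$.

### 5.2 Results

The first two steps are exactly as follows.

| $t$ | $r$ | $\beta$ | $A$ | $m$ | $b$ |
|---|---|---|---|---|---|
| 1 | $3/2$ | $1/6$ | $25$ | $m_0+0.02$ | $2209/2100$ |
| 2 | $1/4$ | $-3/2$ | $47/2$ | $\rho m_0$ | $\rho^2\cdot94/105$ |

After two steps, the second coordinate of both the state and the data has been rescaled by $\rho$. The pattern therefore repeats, and

$$P_{22}(2k)=\frac{105}{94}\,(1.28)^k.$$

Over each period, the vector $[\xi(2k),\ \rho^k\tilde\theta_2(2k)]^T$ is multiplied by

$$\frac1{47}\begin{bmatrix}40.24&-2.88\\-66.192\rho&22.304\rho\end{bmatrix}.$$

The eigenvalues of this matrix are approximately $0.9899$ and $0.2857$. Since $0.9899/\rho\approx1.12$, almost every initial error eventually grows by about 12% every two samples. Over 200 samples, $P_{22}$ is multiplied by about $5\times10^{10}$ and the unstable error mode by about $8\times10^4$.

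Throughout, $r\in\{1/4,3/2\}$ and $|\phi|\ge1$. A small dead zone on either quantity would never be activated.

## 6 Conclusion

This paper showed that, with two or more parameters, Kulhavý–Kárný directional forgetting guarantees neither a bounded covariance nor stability without PE, even for data bounded away from zero and infinity. The worst-case growth rates were determined exactly for data with a prescribed range of Euclidean lengths. Normalisation by a norm restores both guarantees precisely when that norm is induced by an inner product.

The negative results concern worst-case data. They do not decide what happens when a plant confines the regressors to a special structure. The exact rate for a general norm in Theorem 5 also remains open.

## References

[1] H.-S. Shin and H.-I. Lee. A new exponential forgetting algorithm for recursive least-squares parameter estimation. arXiv:2004.03910, 2020.

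[2] R. Kulhavý and M. Kárný. Tracking of slowly varying parameters by directional forgetting. *Proc. 9th IFAC World Congress*, 1984.

[3] R. Kulhavý. Restricted exponential forgetting in real-time identification. *Automatica*, 23:589–600, 1987.

[4] S. Bittanti, P. Bolzern and M. Campi. Convergence and exponential convergence of identification algorithms with directional forgetting factor. *Automatica*, 26:929–932, 1990.

[5] L. Cao and H. Schwartz. A directional forgetting algorithm based on the decomposition of the information matrix. *Automatica*, 36:1725–1731, 2000.

[6] B. Lai and D. S. Bernstein. SIFt-RLS: Subspace of information forgetting recursive least squares. arXiv:2404.10844, 2024.

[7] J. Parkum, N. K. Poulsen and J. Holst. Recursive forgetting algorithms. *International Journal of Control*, 55:109–128, 1992.

[8] B. Lai and D. S. Bernstein. Generalized forgetting recursive least squares: Stability and robustness guarantees. arXiv:2308.04259, 2023.

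[9] A. Goel, A. L. Bruce and D. S. Bernstein. Recursive least squares with variable-direction forgetting: Compensating for the loss of persistency. arXiv:2003.03523, 2020.

[10] M. Manchola, N. Rubino, T. Satharasi, R. Kamalapurkar and V. H. Duenas. Integral directional forgetting control of a robot manipulator with time-varying parameters. arXiv:2612.29392, 2026.

[11] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739, 1989.

[12] B. Kulis, M. A. Sustik and I. S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *Journal of Machine Learning Research*, 10:341–376, 2009.

[13] P. Jordan and J. von Neumann. On inner products in linear, metric spaces. *Annals of Mathematics*, 36:719–723, 1935.
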